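# Content Moderation, Revenue Models, and the Distribution of Extremeness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Yildirim and Zhang derive three predictions for uniformly distributed users. An advertising platform is more likely to moderate than a subscription platform, it moderates less strictly, and near perfect accuracy a better technology relaxes both platforms' standards. We determine how far these predictions extend when only the density of users is changed.

With perfect technology, two numbers $b^A,b^S\in(0,1)$ can be the population shares that meet the two platforms' optimal standards if and only if $b^A<2b^S$. For nonincreasing densities the largest possible ratio is $\sqrt3$, which the uniform density already attains. With imperfect technology and a single-peaked density, the ranking of the two standards can flip infinitely often as accuracy approaches perfection.

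Each prediction also fails for ordinary distributions, on an open set of parameters. The first fails for every density that vanishes at the mildest content. The second fails for every nonincreasing density with tail index above 2, a threshold that is sharp when posting and reading utilities are small. The third fails under advertising for every non-uniform log-concave density, possibly at parameters where only that platform moderates. For log-concave and nonincreasing densities, a single-crossing property survives.

**Keywords:** content moderation, revenue models, user heterogeneity, log-concavity, testable restrictions

## 1 Introduction

Proposals to reform social media often start from how platforms are paid. If advertising makes a platform tolerant of extreme content, a move to subscriptions should make it stricter, and regulators should treat the two kinds of platform differently. Such advice is useful only if it does not hinge on fine details of a platform's audience.

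Liu, Yildirim and Zhang (2021, 2022), henceforth LYZ, give this reasoning a formal basis. Their users differ in how extreme their posts are and dislike posts more extreme than their own. The platform sets a standard and removes what exceeds it. With extremeness distributed uniformly, LYZ obtain three predictions.

* **Likelihood.** Whenever a subscription platform moderates, an advertising platform does too.
* **Strictness.** When both moderate, the subscription platform sets the stricter standard. The advertising platform admits $\sqrt3$ times as large a share of the population.
* **Technology.** Near perfect accuracy, a better classifier leads to a looser standard and more extreme content.

We keep their preferences, technology and timing, and ask three questions. What does the model imply for every distribution of users? Can everything else occur? And do the predictions hold for the distributions an applied researcher would try first?

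Two restrictions hold for every distribution. A platform that grows never loses its mildest users. And the advertising platform admits less than twice the share that the subscription platform admits. So LYZ's factor $\sqrt3$ cannot be raised to 2, and it cannot be raised at all if the density is nonincreasing.

Our main construction shows that neither restriction can be strengthened. Every interior pair of shares obeying the second is optimal in some market. Every smooth interior path of user bases that strictly obeys the first is the optimal response to improving technology in some market. The densities we build are single-peaked. In one of these markets, the identity of the stricter platform changes infinitely often as accuracy approaches perfection.

The predictions also fail for standard distributions, for a single reason. When a moderating platform's mildest user has index $x>0$, the optimal standard is
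$$y=x+\frac{\alpha}{f(x)},$$
where $\alpha$ measures the utility of posting and $f$ is the density. Under the uniform density this case arises only at a tie. Otherwise the platform either serves the mildest users or does not moderate. With other densities the case arises on open sets of parameters, and the comparative statics can change sign. In particular, the uniform is the only log-concave density for which there is no open set of parameters where a nearly perfect classifier makes the advertising platform stricter as it improves.

Our work belongs to the theory of moderation with endogenous participation. Madio and Quinn (2024) study moderation driven by advertisers' concern for brand safety, and Bao and Liu (2025) study its effect on ideological content creation. Dwork, Hays, Kleinberg and Raghavan (2023) allow arbitrary populations in a different model. They bound the community size that an interval of permitted speech can sustain. We know of no earlier characterization of the outcomes of LYZ's model across distributions. Our references to LYZ's statements and assumptions follow the 2021 version.

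Several ideas are borrowed. That a monopolist tailors quality to its marginal customer is due to Spence (1975), and Jiménez-Durán (2022) applies it to moderation. Our monotonicity arguments follow Topkis (1978). The construction uses the screening principle that monotonicity and a first-order condition give a global optimum (Mussa and Rosen, 1978). Asking which outcomes a model can generate is in the spirit of Debreu (1974). Anderson, Goeree and Ramer (1997) examine the role of uniformity in location models.

Section 2 sets out the model. Section 3 gives the general bounds and the matching construction, and Section 4 treats standard distributions. Section 5 turns to policy and Section 6 concludes. All proofs are in the Appendix.

## 2 Model

There is a unit mass of users with extremeness index $x\in[0,1]$. The distribution $F$ has a density $f$ that is continuous on $[0,1]$ and positive on $(0,1)$. Its mean is $\mu$ and its quantile function is $Q=F^{-1}$.

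The platform chooses a standard $y\in[0,1]$. Its technology has accuracy $k\in[0,\frac12]$. Writing $r=\frac12+k$, a post survives with probability $s(x)=r$ if $x\le y$ and $s(x)=1-r$ otherwise. The platform may also switch the technology off, so that $s\equiv1$. If $\mathcal X$ is the set of participants, a user at $x$ obtains
$$U(x)=\alpha x\,s(x)-c\,(1-s(x))+v-\int_{\mathcal X\cap(x,1]}t\,s(t)\,dF(t).\tag{1}$$
Here $\alpha x$ is posting utility, $c$ is the cost of having a post removed, and $v$ is the maximum reading utility. A user joins if $U(x)$ is at least the fee $p$, and expectations are fulfilled.

An advertising platform ($A$) sets $p=0$ and maximizes the mass of participants. A subscription platform ($S$) maximizes $p$ times that mass.

A *market* is a tuple $(f,\alpha,v,c)$ with $\alpha>0$, $0<v<\mu$ and $v<c\le\alpha+2v$. LYZ take $f\equiv1$, in which case $v<\mu$ is their assumption $v<\frac12$. A platform *moderates* if it uses the technology with $y<1$. Technology is perfect ($k=\frac12$) unless $k$ is mentioned. If a platform has several optima, our statements hold for every choice among them.

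### 2.1 Size and Position of the User Base

With perfect technology the user base is an interval $[x,y]$. We describe it by three shares:

* $a=F(x)$, the moderate users who stay away;
* $b=F(y)$, the *admitted share*, whose posts meet the standard;
* $m=b-a$, the platform's *size*.

The mildest participant has utility $v+G(a,m)$, where
$$G(a,m)=\alpha Q(a)-\int_a^{a+m}Q(t)\,dt.$$
Let $g(m)=\max_{0\le a\le1-m}G(a,m)$. We call a maximizer a *best position* for size $m$.

**Lemma 1.** *The optimal user bases of each platform are the best positions for its optimal sizes. The size $m^A$ is the unique solution of $v+g(m)=0$, and $m^S$ maximizes $m\,(v+g(m))$. Moreover $0<m^S<m^A<1$, and both sizes are strictly increasing in $v$.*

Thus the revenue model affects the standard only through the platform's size. To describe best positions, let
$$\varphi(x)=x+\frac{\alpha}{f(x)},$$
with $\varphi(0)=\infty$ if $f(0)=0$.

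**Lemma 2.** *Let $[x,y]$ be the user base at a best position for a size in $(0,1)$. If $y<1$, then $\varphi(x)\le y$. If $x>0$, then $y=\min\{\varphi(x),1\}$.*

To see why, replace a small mass of users at $x$ by the same mass at $y$. Per unit of mass, the marginal user's reading utility falls by $y-x$. The new marginal user is also more extreme, so her posting utility is higher by $\alpha/f(x)$. Under the uniform density these two terms are $m$ and $\alpha$ at every position, so the platform moves to one end of the line. Under other densities they can balance in the interior.

### 2.2 Imperfect Technology

Let $\bar k=\frac{\alpha+2v-c}{2(\alpha+c)}$, as in LYZ, and define
$$v_k=c-\frac{c-v}{r}.$$
This quantity is strictly increasing in $k$ and equals $v$ at $k=\frac12$. We consider only accuracies with $k>\bar k$ and $v_k>0$. These include all $k$ close to $\frac12$.

**Lemma 3.** *With the technology on, optimal standards and user bases are those of the perfect-technology model with reading utility $v_k$. Subscription revenue is multiplied by $r$. If every optimal standard of a platform at $k=\frac12$ is below 1, the platform keeps the technology on for all $k$ close to $\frac12$.*

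All participants' posts survive with the same probability. LYZ's *average extremeness index* is therefore the mean of $F$ conditional on $[x,y]$.

## 3 Content Moderation with Arbitrary Distributions

### 3.1 What Holds in Every Market

**Proposition 1.** ***(Distribution-free restrictions)***

*(i) If $a$ and $a'$ are best positions for sizes $0<m<m'<1$, then $a'\le a$, strictly if $a>0$. Hence $x^A\le x^S$, and each platform's marginal user is nonincreasing in $v$.*

*(ii) The admitted shares satisfy $b^A<2b^S$. If $f$ is nonincreasing, then $b^A\le\sqrt3\,b^S$.*

Part (i) concerns the moderate end of the user base and says nothing about the direction in which the standard moves. Part (ii) holds because the subscription fee limits how much extra harm a free platform can impose on the mildest subscriber before she leaves. When both platforms moderate, LYZ's solution is $b^A=\sqrt{2v}$ and $b^S=\sqrt{2v/3}$. So no nonincreasing density gives a larger ratio than theirs.

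### 3.2 What Can Occur in Some Market

Call a continuously differentiable function $b$ on an interval $[m_0,m_1]\subset(0,1)$ an *admissible path* if
$$m<b(m)<1\quad\text{and}\quad b'(m)<1.$$
The first condition says that the user base is interior. The second is the strict form of Proposition 1(i), since $a=b(m)-m$. An admissible path may rise and fall any number of times.

**Proposition 2.** ***(The restrictions are sharp)*** *Each of the following is achieved with a positive, single-peaked density.*

*(i) For every admissible path there is a market in which both platforms follow it. That is, each platform has an interval of accuracies on which its optimum is unique, its size rises continuously from $m_0$ to $m_1$, and its admitted share is $b(m)$. If only one platform is required to follow the path, its interval can be made to end at $k=\frac12$.*

*(ii) For every $(b^A,b^S)\in(0,1)^2$ with $b^A<2b^S$, there is a market in which these are the unique optimal admitted shares under perfect technology.*

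*(iii) There is a market in which both platforms moderate for all $k$ close to $\frac12$, and $y^A-y^S$ changes sign infinitely often as $k\uparrow\frac12$.*

Together with Proposition 1(ii), part (ii) identifies exactly which pairs of admitted shares the model allows when both platforms moderate. For example, an advertising platform may ban 99% of the population while a subscription platform facing the same users bans 1%. Part (iii) shows that no assumption of high accuracy restores the strictness or technology prediction.

The construction reads Lemma 2 as an equation for the distribution. A prescribed path turns it into a differential equation with an advanced argument, which we solve for $Q$ from the extreme end toward the moderate end. The equation is preserved by affine changes of $Q$, so we can compress most users into a narrow cluster. The cluster's location then determines each platform's size, while its fine shape determines the position. A group of far more extreme users makes it unprofitable to switch the technology off.

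## 4 Content Moderation with Standard Distributions

The densities in Proposition 2 are built for the purpose. We now turn to familiar classes, chiefly log-concave densities and nonincreasing densities.

### 4.1 A Prediction That Survives

**Proposition 3.** ***(U-shaped standards and single crossing)*** *Let $f$ be log-concave or nonincreasing, and fix $\alpha$.*

*(i) Each platform's standard is quasi-convex in $v$: if $v_1<v_2<v_3$, then $y(v_2)\le\max\{y(v_1),y(v_3)\}$.*

*(ii) There is $v^*\in[0,\mu]$ such that $y^A\le y^S$ for $v<v^*$ and $y^S\le y^A$ for $v>v^*$.*

A small platform grows by tightening its standard to attract moderates. A large one grows by loosening it to admit extremists. The advertising platform is always further along this curve. LYZ's likelihood and strictness predictions are the two sides of the resulting crossing. Under the uniform density, the falling branch of the curve collapses into one jump from no moderation to moderation.

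Proposition 2(iii) shows that single-peakedness would not suffice here.

### 4.2 Technology

For every other log-concave density, the advertising platform's standard falls gradually somewhere.

**Proposition 4.** ***(Better technology and stricter moderation)*** *For a log-concave density $f$, the following are equivalent.*

*(a) $f$ is not uniform.*

*(b) On a nonempty open set of pairs $(\alpha,v)$, and for every allowed $c$, the advertising platform moderates, and its standard and average extremeness index are strictly decreasing in $k$ near $\frac12$.*

A more accurate classifier removes fewer acceptable posts, so milder users join. If $\varphi$ is increasing at the marginal user, the platform serves them by tightening its standard.

LYZ state their technology prediction for parameters at which both platforms moderate. The open set in Proposition 4 may lie where only the advertising platform does. Proposition 6 below gives a reversal in which both moderate.

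### 4.3 Revenue Models

The likelihood prediction depends on the moderate end of the distribution.

**Proposition 5.** ***(Which platform moderates)***

*(i) If $f$ is nonincreasing, the advertising platform moderates whenever the subscription platform does.*

*(ii) If $f(0)=0$, there is a nonempty open set of pairs $(\alpha,v)$ at which the subscription platform moderates and the advertising platform does not.*

Part (ii) covers every bell-shaped Beta density. When very mild users are scarce, a platform that already serves nearly everyone gains little by courting them. A subscription platform's marginal user lies in the bulk of the population, where moderation pays.

The strictness prediction depends on the extreme end. Define the *tail index*
$$h(x)=\frac{(1-x)f(x)}{1-F(x)}.$$
It equals $\beta$ for $f(x)=\beta(1-x)^{\beta-1}$, so it is 1 for the uniform density and 2 for the triangular one. Let $y_0(v)$ solve $\int_0^{y_0}t\,dF(t)=v$. This is the loosest standard at which the user at 0 joins a free platform.

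**Proposition 6.** ***(Which platform is stricter)*** *Let $f$ be nonincreasing.*

*(i) Suppose $\liminf_{x\to1}h(x)>2$, and choose $z\in(0,1)$ with $xh(x)\ge2$ on $[z,1)$. If*
$$f(0)\,y_0(v)<\alpha<(1-z)f(z),\tag{2}$$
*then $0<x^A<x^S$ and $y^A<y^S<1$. Moreover, both platforms' standards and average extremeness indices are strictly decreasing in $k$ near $\frac12$.*

*(ii) Suppose $\limsup_{x\to1}h(x)<2$. There is $\varepsilon>0$ such that, for $\alpha,v<\varepsilon$, we have $y^S<y^A<1$ whenever the subscription platform moderates.*

Since $y_0(v)\to0$ as $v\to0$, condition (2) holds at arbitrarily small $(\alpha,v)$. For small utilities, the triangular tail is therefore the exact boundary of the strictness prediction.

The reversal is not confined to small utilities. For $f(x)=\beta(1-x)^{\beta-1}$ with $\beta>2$, taking $z=2/\beta$ turns (2) into
$$\beta\,y_0(v)<\alpha<\beta\,(1-2/\beta)^\beta.$$
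With $\beta=10$, the right side exceeds $1.07$, and $\int_0^{0.1}t\,dF=(1-2\cdot0.9^{10})/11>0.027$. So both the strictness and technology predictions are reversed at $\alpha=1$ for every $v\le0.027$. The model's range for $v$ in this example is $(0,1/11)$.

## 5 Policy Implications

LYZ's planner charges no fee and chooses $y$ to maximize the participants' total utility $W(y)$. For nonincreasing densities, the advertising platform's marginal user can reveal the direction of its distortion.

**Proposition 7.** ***(A sign of excessive moderation)*** *Let $f$ be nonincreasing. If the advertising platform moderates and $x^A>0$, then $y^A<y^S$ and $W$ is strictly increasing on $[0,1]$. In particular, this holds under the conditions of Proposition 6(i).*

In these markets the planner does not moderate, and the advertising platform's standard is the farther from the planner's. A forced move to subscriptions would loosen the standard and raise average extremeness. This welfare measure, like LYZ's, ignores harm to people outside the platform.

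Our results also bear on empirical work. A comparison of strictness across revenue models tests the model jointly with an assumption about the distribution. For platforms facing the same market, a finding that advertising is stricter would not reject the model. A finding that $x^A>x^S$ or $b^A\ge2b^S$ would.

## 6 Conclusion

In LYZ's model, the revenue source determines which platform is larger and which reaches further toward moderate users. When both platforms moderate with perfect technology, it restricts their admitted shares only through the inequality $b^A<2b^S$. Sharper predictions require knowledge of the distribution. Log-concavity yields a single crossing, but it guarantees none of the three predictions on the full range of parameters.

We have not characterized accuracies below $\bar k$, where users above the standard may participate. Nor have we described all the positions the planner's standard can take relative to the platforms' standards, or settled Proposition 6 at tail index exactly 2.

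## Appendix

### A.1 Proofs of the Lemmas and the General Bounds

**Proof of Lemma 1.** Users above $y$ stay out because $c>v$. On $[0,y]$, utility is strictly increasing for any expectations. So a nonempty user base is $[x,y]$, where $x$ is the least point at which the strictly increasing function $x\mapsto v+\alpha x-\int_x^yt\,dF$ is at least $p$.

Every outcome therefore satisfies $p\le v+G(a,m)\le v+g(m)$. Conversely, if $0\le p\le v+G(a,m)$, the standard $Q(a+m)$ attracts all of $[Q(a),Q(a+m)]$.

The function $g$ is continuous and strictly decreasing, with $g(0)=\alpha$ and $g(1)=-\mu$. This gives the description of the optima and $0<m^A<1$. Optimal subscription revenue is positive, so $0<m^S<m^A$. Clearly $m^A$ is strictly increasing in $v$.

A subscription optimum maximizes $(F(y)-F(x))\big(v+\alpha x-\int_x^yt\,dF\big)$. Its first-order conditions are
$$p=my\quad\text{if }y<1,\qquad\qquad p=m\varphi(x)\quad\text{if }x>0.\tag{A1}$$
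Let $m$ and $m'$ be optimal at $v<v'$. Adding the two optimality inequalities gives $(m'-m)(v'-v)\ge0$. If $m=m'$, one user base is optimal at both values. Since $m<1$, at least one equation in (A1) applies, and it gives the same fee at $v$ and $v'$. But the fees are $v+g(m)$ and $v'+g(m)$. Hence $m<m'$. ∎

**Proof of Lemma 2.** We have
$$\partial_aG=\alpha Q'(a)+Q(a)-Q(a+m)=\varphi(x)-y,$$
with one-sided derivatives at the endpoints. If $y<1$, then $a$ can be raised, so $\varphi(x)\le y$. If $x>0$, then $a$ can be lowered, so $\varphi(x)\ge y$. The two facts give the claim. ∎

**Proof of Lemma 3.** A user above $y$ obtains at most $(1-r)\alpha-rc+v$, which is negative for $k>\bar k$. For $x\le y$, equation (1) then reads
$$U(x)=r\Big(\alpha x+v_k-\int_{\mathcal X\cap(x,y]}t\,dF\Big).$$
This is the perfect-technology model with reading utility $v_k$ and fee $p/r$.

Optimal revenue with the technology on is continuous in $k$. Under the last hypothesis of the lemma, it strictly exceeds the best unmoderated revenue at $k=\frac12$, and hence nearby. ∎

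**Proof of Proposition 1.** (i) Suppose $a'>a$. Both positions are then feasible for both sizes. Optimality gives
$$G(a,m)-G(a,m')\ge G(a',m)-G(a',m').$$
But $G(t,m)-G(t,m')=\int_{t+m}^{t+m'}Q$ is strictly increasing in $t$, a contradiction. If $a'=a>0$, Lemma 2 gives the same standard for both sizes, which is impossible. The remaining claims follow from Lemma 1.

(ii) We may assume $y^S<y^A$. Then $y^S<1$, so (A1) gives $p=m^Sy^S\le b^Sy^S$. By (i), the user $x^S$ belongs to the advertising platform. Hence
$$0\le v+\alpha x^S-\int_{x^S}^{y^A}t\,dF=p-\int_{b^S}^{b^A}Q(t)\,dt,$$
and so $\int_{b^S}^{b^A}Q\le b^Sy^S$. Since $Q>y^S$ on $(b^S,b^A]$, we obtain $b^A<2b^S$.

If $f$ is nonincreasing, $Q$ is convex with $Q(0)=0$. Thus $Q(t)\ge y^St/b^S$ for $t\ge b^S$. Integrating gives $(b^A)^2-(b^S)^2\le2(b^S)^2$. ∎

### A.2 The Construction

**Lemma A.1.** *Let $b$ be an admissible path on $I=[m_0,m_1]$ and let $\gamma>0$. There are a positive, continuous, single-peaked density, a number $\alpha\in(0,\mu/3)$, and continuous strictly increasing functions $u^A,u^S:I\to(0,3\alpha)$ with the following properties.*

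*(a) $|u^A(m)/\alpha-m|<\gamma$ and $|u^S(m)/\alpha-2m|<\gamma$ on $I$.*

*(b) Let $0<v\le3\alpha$, $c=\alpha+2v$ and $k\in(0,\frac12]$. If $v_k=u^J(m)$ for some $J\in\{A,S\}$ and $m\in I$, then platform $J$ has a unique optimum. It moderates, has size $m$, and admits the share $b(m)$.*

**Proof.** *Step 1: constants.* Extend $b$ to an admissible path on $[n_0,n_1]$, where $m_0/2<n_0<m_0$ and $m_1<n_1<1$. The function $a(m)=b(m)-m$ is positive and has negative derivative. Put $a_0=a(n_0)$ and $a_1=a(n_1)$, and define
$$M(t)=\begin{cases}n_1+a_1-t,&0\le t\le a_1,\\ a^{-1}(t),&a_1\le t\le a_0,\\ n_0,&t\ge a_0.\end{cases}$$
Then $M$ is continuous, nonincreasing and piecewise $C^1$. For $m\in(n_0,n_1)$, the difference $M(t)-m$ has the sign of $a(m)-t$.

Fix $T\in(\max b,1)$, so that $T>a_0$. Set
$$\rho(t)=\Big(\frac{(t-T)_+}{1-T}\Big)^2,\qquad\tau=\frac{m_0^2}{10},\qquad\kappa=\int_{1-\tau}^1\rho(t)\,dt\in(0,\tau].$$
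Choose $0<\alpha<\min\{\kappa/8,\gamma/2\}$. Then $\alpha<m_0^2/80<n_0$. Finally, set $\sigma=\min\{\alpha,a_1\}$ and $\ell(t)=((1-t/\sigma)_+)^2$.

*Step 2: the shape of the cluster.* We construct $w\in C^1[0,\infty)$ with
$$\alpha w'(t)=w(B(t))-w(t),\qquad B(t)=t+M(t).\tag{A2}$$
Since $\alpha<n_0$, some $\lambda>0$ solves $\alpha\lambda=1-e^{-\lambda n_0}$. Then $w(t)=-e^{-\lambda t}$ solves (A2) on $[a_0,\infty)$.

Suppose $w$ is known on $[t_0,\infty)$. Because $B(t)\ge t+n_0$, equation (A2) on $[\max\{0,t_0-n_0\},t_0]$ is a linear differential equation with known continuous forcing and known value at $t_0$. Finitely many such steps extend $w$ to $[0,\infty)$.

We have $w'>0$, since at a largest zero of $w'$ the right side of (A2) would be positive. In particular $w<0$.

Also, $w'$ is strictly decreasing. Let $t^*\le a_0$ be the infimum of the points $t$ such that $w'$ is strictly decreasing on $[t,\infty)$. Except at $a_0$ and $a_1$, we have $B'\le1$ and so
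$$\alpha w''(t)=w'(B(t))B'(t)-w'(t)\le w'(B(t))-w'(t).$$
The last expression is continuous and is negative at $t^*$. If $t^*>0$, then $w'$ would be strictly decreasing on a larger half-line. Hence $t^*=0$.

*Step 3: the distribution.* For small $\varepsilon>0$, define on $[0,1]$
$$Q=\alpha+\varepsilon w-C\ell+D\rho,\qquad C=\alpha+\varepsilon w(0)>0,\qquad D=1-\alpha-\varepsilon w(1)>\tfrac12.$$
Then $Q(0)=0$, $Q(1)=1$, and $Q'$ is continuous and positive. So $Q$ is the quantile function of a positive continuous density, given by $f(Q(t))=1/Q'(t)$.

The function $Q'$ is decreasing on $[0,T]$. On $[T,1]$ it is an exponential plus an affine function, and is convex. Hence $Q'$ first falls and then rises, and $f$ is single-peaked.

Since $Q-D\rho$ increases from 0, we have $Q\ge\rho/2$. Therefore
$$\mu\ge\int_{1-\tau}^1Q(t)\,dt\ge\kappa/2>4\alpha.\tag{A3}$$

*Step 4: best positions.* Let $m\in(n_0,n_1)$ and $0\le t\le1-m$. Using (A2) and $\ell(t+m)=0$,
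$$\partial_aG(t,m)=\varepsilon\big[w(t+M(t))-w(t+m)\big]+C\big[-\alpha\ell'(t)-\ell(t)\big]+D\big[\alpha\rho'(t)+\rho(t)-\rho(t+m)\big].$$

* The first bracket has the sign of $a(m)-t$.
* The second is nonnegative because $\sigma\le\alpha$. It vanishes for $t\ge\sigma$, and so for $t\ge a(m)$.
* The third is nonpositive because $\rho$ is convex and nondecreasing and $m>\alpha$. It vanishes for $t\le a(m)$, since then $t+m\le b(m)<T$.

So the derivative is positive before $a(m)$, zero at $a(m)$, and negative after it. Hence $a(m)$ is the unique best position.

*Step 5: sizes.* From now on only $\varepsilon$ varies, and $O(\varepsilon)$ is uniform in all other variables. On $(n_0,n_1)$, Step 4 gives
$$g(m)=\alpha(\alpha-m)+O(\varepsilon),\qquad g'(m)=-\alpha-\varepsilon w(b(m)),\qquad g''(m)=O(\varepsilon).$$
Define $u^A=-g$ and $u^S=-g-mg'$ on this interval. Then
$$u^A(m)=\alpha(m-\alpha)+O(\varepsilon),\qquad u^S(m)=\alpha(2m-\alpha)+O(\varepsilon),$$
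with derivatives $\alpha+O(\varepsilon)$ and $2\alpha+O(\varepsilon)$. For small $\varepsilon$, both functions are strictly increasing, take values in $(0,3\alpha)$, and satisfy (a).

Since $c=\alpha+2v$, we have $\bar k=0$ and Lemma 3 applies. With the technology on and $v_k=u^A(m)$, the advertising platform has size $m$ by Lemma 1.

Now let $v_k=u^S(\hat m)$ with $\hat m\in I$, and put $\Pi(m)=m(v_k+g(m))$. On $(n_0,n_1)$ we have $\Pi'=v_k-u^S$. So $\hat m$ is the unique maximizer there, and $\Pi(\hat m)=\alpha\hat m^2+O(\varepsilon)$. It remains to exclude the other sizes.

For $m<\alpha$, we have $\Pi(m)\le4\alpha^2<\alpha m_0^2/20$.

For $m\ge\alpha$ and any position $t$, we have $\int_t^{t+m}\ell\le\sigma\ell(t)\le\alpha\ell(t)$ and $\int_t^{t+m}\rho\ge\alpha\rho(t)$. Thus the terms $-C\ell$ and $D\rho$ contribute nonpositively to $G$, and $g(m)\le\alpha(\alpha-m)+O(\varepsilon)$. It follows that
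$$\Pi(m)\le\alpha\hat m^2-\alpha(m-\hat m)^2+O(\varepsilon).$$
The interval $I$ has positive distance from the complement of $(n_0,n_1)$. So one small $\varepsilon$ makes $\hat m$ the unique global maximizer for every $\hat m\in I$.

*Step 6: the technology stays on.* An unmoderated user base of size $m$ satisfies $\int_{1-m}^1Q\le v+\alpha\le4\alpha$. By (A3), $m<\tau<m_0$. Hence the advertising platform moderates.

An unmoderated subscription platform with any users charges at most $4\alpha$. It earns at most $4\alpha\tau=0.4\,\alpha m_0^2$. With the technology on it earns $r\,\Pi(\hat m)\ge0.5\,\alpha m_0^2-O(\varepsilon)$, which is larger for small $\varepsilon$. ∎

**Proof of Proposition 2.** With $c=\alpha+2v$, the value $v_k$ increases continuously from $-\alpha$ to $v$ as $k$ goes from $0$ to $\frac12$.

(i) Apply Lemma A.1 with $v=3\alpha$. To make platform $J$'s interval end at $k=\frac12$, take $v=u^J(m_1)$ instead.

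(ii) Since $b^A<2b^S$, we can choose $d$ with $\max\{0,b^A-b^S\}<d<b^A/2$. Choose $\gamma\in(0,d)$ with $b^A-b^S<d-\gamma$.

On $I=[d-\gamma,2d]$, take a monotone $C^1$ function $b$ with $b=b^S$ on $[d-\gamma,d+\gamma]$, $b(2d)=b^A$, and $b'<1$. One exists because the required average slope on $[d+\gamma,2d]$ is below 1. It is admissible, because $b(m)-m$ decreases to $b^A-2d>0$.

Apply Lemma A.1 with this $\gamma$, and take $v=u^A(2d)$ and $k=\frac12$. The advertising platform admits $b^A$. By (a), $u^S(d-\gamma)<v<u^S(d+\gamma)$. So the subscription platform's size lies in $(d-\gamma,d+\gamma)$, and it admits $b^S$.

(iii) Take $I=[0.1,0.4]$ and $\gamma=0.01$. Use the admissible path
$$b(m)=\tfrac34+\big((m-0.3)_+\big)^2(0.4-m)^3\sin\frac1{0.4-m},\qquad b(0.4)=\tfrac34,$$
and set $v=u^A(0.4)$. As $k\uparrow\frac12$, the advertising platform's size rises continuously to $0.4$. So $b^A-\frac34$ changes sign infinitely often.

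While that size is in $[0.3,0.4]$, property (a) gives $u^S(0.1)<v_k<u^S(0.3)$. Hence $b^S=\frac34$ throughout. ∎

### A.3 Proofs for Standard Distributions

**Proof of Proposition 3.** If $f$ is log-concave, $\varphi$ is convex. If $f$ is nonincreasing, $\varphi$ is increasing. In both cases it is quasi-convex.

Take user bases $[x_i,y_i]$ at best positions for sizes $m_1<m_2<m_3$ in $(0,1)$. We claim that
$$y_2\le\max\{y_1,y_3\}.\tag{A4}$$
We may assume $y_1,y_3<1$. Proposition 1 gives $x_3\le x_2\le x_1$. If $x_2=0$, then $x_3=0$ and $y_2<y_3$. Otherwise Lemma 2 gives
$$y_2\le\varphi(x_2)\le\max\{\varphi(x_1),\varphi(x_3)\}\le\max\{y_1,y_3\}.$$
This proves (A4), and (i) follows from Lemma 1.

For (ii), suppose $y^S(v)<y^A(v)$ and $v'>v$. Applying (A4) to $m^S(v)<m^A(v)<m^A(v')$ gives $y^A(v)\le y^A(v')$. Applying it to $m^S(v)<m^S(v')<m^A(v')$ then gives $y^S(v')\le y^A(v')$. Let $v^*$ be the infimum of the values $v$ at which some optima have $y^S<y^A$, or $\mu$ if there are none. ∎

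**Proof of Proposition 4.** For the uniform density, $\partial_aG=\alpha-m$. As LYZ show, the advertising platform does not moderate if $\alpha>\sqrt{2v}$. If $\alpha<\sqrt{2v}$, its standard near $k=\frac12$ is $\sqrt{2v_k}$, which increases in $k$. So (b) fails. Now let $f$ be non-uniform.

*Step 1: choice of parameters.* We find $0<x<y<1$ such that, with $\alpha=(y-x)f(x)$:

1. $f$ is not constant on $[x,y]$;
2. $v:=\int_x^y\big(tf(t)-xf(x)\big)\,dt$ is positive;
3. on a fixed neighborhood of $x$, the function $t+\alpha'/f(t)$ is strictly increasing for all $\alpha'$ near $\alpha$.

Let $[0,t_1]$ be the maximal initial interval on which $f$ is constant, so $t_1<1$. If $t_1>0$, log-concavity makes $f$ nonincreasing. Then $x=t_1/2$ and any $y$ slightly above $t_1$ will do.

Suppose $t_1=0$. The right derivative of $\log f$ is bounded below on $(0,\frac12]$. So $tf(t)$ is strictly increasing on some interval $(0,t_2)$. Choose $x\in(0,t_2)$ at which the right derivative of $f$ is nonzero. Let $L$ be a Lipschitz constant of $1/f$ near $x$. Any $y\in(x,t_2)$ with $(y-x)f(x)L<1$ will do.

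*Step 2: the optimum is $[x,y]$.* Put $a^*=F(x)$ and $m=F(y)-F(x)$. The function $f\circ Q$ is concave, since its right derivative is that of $\log f$ evaluated at $Q$ (cf. Bobkov, 1996). Hence $\psi=\log Q'=-\log(f\circ Q)$ is convex. For $0<a<1-m$,
$$\partial_aG=Q'(a)\big(\alpha-\Delta(a)\big),\qquad\Delta(a)=\int_0^me^{\psi(a+t)-\psi(a)}\,dt.$$
The integrand is nondecreasing in $a$, and $\Delta(a^*)=\alpha$.

Suppose $\Delta(a)=\alpha$ at another point. Then the two integrands agree for all $t\in[0,m]$. So the chords of $\psi$ over $[a,a+m]$ and $[a^*,a^*+m]$ have equal slopes, and $\psi$ is affine on $[a^*,a^*+m]$. The exponential of an affine function is concave only if it is constant. Thus $f$ is constant on $[x,y]$, contradicting property 1.

Therefore $a^*$ is the unique best position for size $m$. Also $v=-G(a^*,m)\in(0,\mu)$. By Lemma 1, $[x,y]$ is the advertising platform's unique optimum at $(\alpha,v)$.

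*Step 3: comparative statics.* The size $m^A$ is continuous in $(\alpha,v)$. By the maximum theorem, all optima at nearby parameters are close to $[x,y]$, and so are interior. There $y^A=\varphi(x^A)$, and $x^A$ is strictly decreasing in reading utility by Lemma 1 and Proposition 1. By property 3, so is $y^A$. When both ends of the user base fall, its mean falls. Lemma 3 gives (b). ∎

**Proof of Proposition 5.** (i) Suppose $y^A=1$. Then $x^A>0$, because $m^A<1$. Lemma 2 and $x^S\ge x^A$ give
$$\alpha\ge(1-x^A)f(x^A)\ge(1-x^S)f(x^S).$$
So $\varphi(x^S)\ge1$ and $y^S=1$.

(ii) Let $v>\mu/2$ and $\alpha\le1$. The subscription platform can earn at least
$$R=\max_yF(y)\Big(\frac\mu2-\int_0^yt\,dF\Big)>0.$$
Without moderation and with marginal user $x$, its fee is $v+\alpha x-\int_x^1t\,dF\le\alpha x+\int_0^xt\,dF\le2x$. So an unmoderated optimum has $x$ in the compact set
$$K=\{x:2x(1-F(x))\ge R\}\subset(0,1).$$
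Let $\alpha_0\in(0,1]$ be a lower bound for $(1-x)f(x)$ on $K$. For $\alpha<\alpha_0$ we have $\varphi<1$ on $K$. Lemma 2 then rules out an unmoderated optimum.

Choose $\xi>0$ with $f<\alpha_0/2$ on $[0,\xi]$. Consider the open set
$$\alpha_0/2<\alpha<\alpha_0,\qquad\max\{\mu/2,\ \mu-\alpha_0\xi/2\}<v<\mu.$$
Since $v+\alpha x^A=\int_{x^A}^{y^A}t\,dF\le\mu$, we have $x^A<\xi$. Hence $\varphi(x^A)>1$, and $y^A=1$ by Lemma 2. ∎

**Proof of Proposition 6.** (i) Suppose $y^S=1$. Write $x=x^S>0$ and $m=1-F(x)$. Lemma 2 gives $\alpha\ge(1-x)f(x)$. Hence $m\le\alpha/h(x)$, and $x>z$ by (2).

The fee satisfies $p>\alpha x-m$. By (A1), it also equals $mx+\alpha(1-x)/h(x)$. Therefore
$$\alpha x<m(1+x)+\frac{\alpha(1-x)}{h(x)}\le\frac{2\alpha}{h(x)}.$$
This contradicts $xh(x)\ge2$. So $y^S<1$.

If $x^A=0$, then $y^A=y_0(v)<1$. Lemma 2 gives $\alpha/f(0)\le y_0(v)$, contrary to (2). So $x^A>0$, and Proposition 1 gives $x^A<x^S$. Since $\varphi$ is strictly increasing, Lemma 2 yields
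$$y^A=\varphi(x^A)<\varphi(x^S)=y^S<1.$$
Condition (2) continues to hold at smaller positive $v$. On that range both marginal users, and hence both standards and both means, are strictly decreasing in $v$. Lemma 3 completes the proof.

(ii) We show that, for small $(\alpha,v)$, no subscription optimum has $0<x<y<1$. Suppose there is a sequence of such optima with $(\alpha,v)\to(0,0)$. By Lemma 2, $\alpha=(y-x)f(x)\ge m$. By (A1), revenue is $m^2y\le\alpha^2$. Consider two deviations.

* Serving $[0,\sqrt{v/f(0)}]$ allows a fee of at least $v/2$. It gives size at least $\sqrt{v/f(0)}$, since $F(t)\ge t$. Hence $v^{3/2}=O(\alpha^2)$, and $v=o(\alpha)$.
* Serving the most extreme mass $\alpha/2$ allows a fee of at least $\alpha Q(1-\alpha/2)-\alpha/2$. Hence
$$m^2y\ge(1-o(1))\,\alpha^2/4.\tag{A5}$$

In particular $y\ge\frac14-o(1)$. Since $m\to0$ and $Q$ is uniformly continuous, $y-x\to0$. The equation $my=v+\alpha x-\int_x^yt\,dF$ now gives $2my=\alpha y+o(\alpha)$. So $m/\alpha\to\frac12$, and (A5) forces $x,y\to1$.

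Concavity of $F$ gives
$$m\ge(1-F(x))\frac{y-x}{1-x}=\frac\alpha{h(x)}.$$
Thus $h(x)\ge\alpha/m\to2$, contradicting the hypothesis.

So for small $(\alpha,v)$, a moderating subscription platform has $x^S=0$. Then $x^A=0$, and $m^S<m^A<1$ gives $y^S<y^A<1$. ∎

**Proof of Proposition 7.** Proposition 1 gives $x^A<x^S$. Lemma 2 then gives $y^A=\varphi(x^A)<\min\{\varphi(x^S),1\}=y^S$.

Let $[x(y),y]$ be the user base of a free platform with standard $y$, and let $m(y)$ be its size. For every $y$,
$$m(y)\le m^A\le(y^A-x^A)f(x^A)=\alpha.$$
Welfare is
$$W(y)=\int_{x(y)}^y\Big(v+\alpha x-\int_x^yt\,dF(t)\Big)dF(x).$$
For $y<y_0(v)$ the lower limit is 0. For $y>y_0(v)$ it is continuously differentiable, and the integrand vanishes there. So $W$ is continuous and, for $y\in(0,1)$ other than $y_0(v)$,
$$W'(y)=f(y)\big(v+(\alpha-m(y))\,y\big)>0.\qquad∎$$
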